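# An Elementary Proof of the Reduction from Max-Min Fair Stochastic Allocation to Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lotteries over allocations of indivisible goods, where the agents have monotone, normalized, integer-valued utilities from a class closed under positive scaling. Kawase and Sumita (2020) proved that a polynomial-time $\alpha$-approximation algorithm for the total utility yields one for the minimum expected utility. Their proof rests on the ellipsoid method with approximate separation. We give a self-contained proof of the same theorem, for every real $\alpha\in(0,1]$, using only elementary linear algebra. It needs no ellipsoids, no duality theorem, no binary search, and no linear programming solver. The lottery is built directly by a determinant form of the simplices method of Yamnitsky and Levin.

## Introduction

When goods cannot be divided, every allocation may leave some agent with nothing. A lottery over allocations can still treat everyone well in expectation. The problem MaxESW asks for a lottery that maximizes the smallest expected utility. The better-understood problem MaxUSW asks for a single allocation that maximizes the sum of the utilities.

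The main theorem of Kawase and Sumita (2020, Theorem 4) connects the two problems. For a class of utilities closed under positive scaling, any approximation ratio achievable in polynomial time for MaxUSW is also achievable for MaxESW. Two features make this theorem hard to prove: nothing is lost in the ratio, and the running time is polynomial in the *logarithm* of the largest utility.

This paper obtains both features by a direct argument. We keep $n$ unnormalized lotteries and an $n\times n$ matrix whose columns bound how far they fall short of the target utility. Each call to the MaxUSW algorithm lets us increase the determinant of the matrix without changing the sum of its columns. The determinant can be large only if the total mass of the lotteries is large. Hence the mass becomes exponentially large while the total shortfall stays bounded, and normalizing makes the shortfall exponentially small. Integrality then removes it.

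### Related Work

Kawase and Sumita write MaxESW as an exponentially large linear program (LP) and invoke a theorem of Jansen (2003). The resulting algorithm runs the ellipsoid method on the dual LP with an approximate separation oracle. It then solves the primal LP restricted to the allocations encountered. The same approach appears in Carr and Vempala (2002), in the work of Hellerstein, Lidbetter, and Pirutinsky (2019) on zero-sum games, and in the extension to leximin fairness by Hartman et al. (2025). Such a proof is short once the theory of the ellipsoid method (Grötschel, Lovász, and Schrijver 1988) is granted, but that theory contains the difficulty.

Multiplicative weights give elementary algorithms for problems of this kind (Freund and Schapire 1999; Elbassioni, Mehlhorn, and Ramezani 2014; Hellerstein, Lidbetter, and Pirutinsky 2019). They incur an error $\varepsilon$ in time polynomial in $1/\varepsilon$, so they do not give the theorem.

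Our update is essentially that of Yamnitsky and Levin (1982). They replace ellipsoids by simplices whose facets are nonnegative combinations of the given inequalities. In their terms, our columns are the facets, our query is the centroid, and our growing determinant is a shrinking volume. Bartels (1995) showed that their method needs rounding and supplied a rounding procedure. Chubanov (2017) gave another simple alternative to the ellipsoid method for feasibility problems with a separation oracle.

The idea of reading a certificate off a cutting-plane run is due to Burrell and Todd (1985); see also Nemirovski, Onn, and Rothblum (2010). Dadush, Végh, and Zambelli (2022) use such certificates to solve general oracle LPs exactly. They avoid simultaneous Diophantine approximation by turning oracle inequalities into equations, and our Lemma 4 uses this idea in a small way.

### Our Results

Suppose that we have a polynomial-time $\alpha$-approximation algorithm for MaxUSW on a class of utilities closed under positive scaling. Consider a market with monotone, normalized, integer-valued utilities from that class, and let OPT be the optimal value of MaxESW.

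1. A single loop finds a lottery of value at least $\alpha\cdot\mathrm{OPT}-\varepsilon$, with running time polynomial in $\log(1/\varepsilon)$ (Theorem 1).
2. Two runs of this loop, together with Gaussian elimination, give value at least $\alpha\cdot\mathrm{OPT}$ in polynomial time (Theorem 2). This is the theorem of Kawase and Sumita. The ratio $\alpha$ may be irrational and need not be known. If it is a known rational number, one run suffices and Lemma 4 can be skipped.

The contribution is the proof, and its simplicity should be compared with that of earlier proofs together with the machinery they cite. Three choices keep it short. We track the lottery itself, which removes duality and the second LP. We measure each oracle answer against its own weighted value, which removes the search for OPT. Finally, we store only upper bounds on shortfalls, so rounding upward is always safe.

## Preliminaries

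A market $(N,E,(u_i)_{i\in N})$ consists of agents $N=\{1,\dots,n\}$, a finite set $E$ of goods, and monotone utility functions $u_i\colon 2^E\to\mathbb Z_+$ with $u_i(\emptyset)=0$, given by value oracles. Fix a class $\mathcal U$ of utility functions closed under multiplication by positive numbers. In a $\mathcal U$-market, every $u_i$ lies in $\mathcal U$. Put $\mu=\max_i u_i(E)$. We assume $\mu\ge1$, since otherwise every allocation is optimal.

An *allocation* is a tuple $\mathbf X=(X_1,\dots,X_n)$ of disjoint subsets of $E$. Its utility vector is $u(\mathbf X)=(u_i(X_i))_{i\in N}\in\{0,\dots,\mu\}^n$. A *lottery*, or stochastic allocation, is a probability distribution $p$ on allocations, stored as a list of its nonzero entries. Its value is

$$\mathrm{ESW}(p)=\min_{i\in N}\sum_{\mathbf X}p(\mathbf X)\,u_i(X_i).$$

> **$\mathcal U$-MaxESW**
> **Instance** A $\mathcal U$-market.
> **Goal** Maximize $\mathrm{ESW}(p)$ over lotteries $p$.

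> **$\mathcal U$-MaxUSW**
> **Instance** A $\mathcal U$-market.
> **Goal** Maximize $\sum_i u_i(X_i)$ over allocations $\mathbf X$.

Throughout, APP is an algorithm for $\mathcal U$-MaxUSW that always achieves at least $\alpha$ times the optimum, where $0<\alpha\le1$. Its running time is polynomial in the number of agents, the logarithm of the largest utility, and the time to evaluate a utility.

We write $\mathbf 1$ for the all-one vector and compare vectors coordinatewise. The only outside tools are Cramer's rule, Gram–Schmidt orthogonalization, and the fact that Gaussian elimination over $\mathbb Q$ takes polynomial time (Edmonds 1967).

We use APP only through the following lemma. Negative weights are handled as in Lavi and Swamy (2011).

**Lemma 1.** Given $w\in\mathbb Q^n$ with $w^\top\mathbf 1>0$, one call to APP yields an allocation $\mathbf X$ with
$$w^\top u(\mathbf X)\ge\alpha\cdot\mathrm{OPT}\cdot w^\top\mathbf 1.$$

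*Proof.* Scale $w$ to be integral and let $P=\{i:w_i>0\}$. Run APP on the $\mathcal U$-market $(P,E,(w_iu_i)_{i\in P})$, and give nothing to the other agents. Under an optimal lottery for the original market, the expected weighted utility of the agents in $P$ is at least $\mathrm{OPT}\sum_{i\in P}w_i$. Some allocation achieves at least this expectation. Hence
$$w^\top u(\mathbf X)\ge\alpha\cdot\mathrm{OPT}\sum_{i\in P}w_i\ge\alpha\cdot\mathrm{OPT}\cdot w^\top\mathbf 1.\qquad\square$$

## Determinant-based Algorithm

In this section, a *query* is a vector $w\in\mathbb Q^n$ with $w^\top\mathbf 1=1$. We assume that each query is answered by an allocation $\mathbf X$ such that

$$w^\top u(\mathbf X)\ge\beta, \tag{1}$$

where $\beta\ge0$ is a real number that the algorithm need not know. Lemma 1 provides such answers for $\beta=\alpha\cdot\mathrm{OPT}$.

For a nonnegative weighting $q$ of the allocations, define its *mass* and its *shortfall* by

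$$|q|=\sum_{\mathbf X}q(\mathbf X),\qquad \mathrm{sh}(q)=\sum_{\mathbf X}q(\mathbf X)\bigl(\beta\mathbf 1-u(\mathbf X)\bigr).$$

If $\mathrm{sh}(q)\le2\cdot\mathbf 1$ and $|q|\ge2/\varepsilon$, then the lottery $q/|q|$ has value at least $\beta-\varepsilon$. We therefore want to increase the mass while keeping the shortfall bounded. The next lemma supplies the step.

**Lemma 2.** Let $B$ be an $n\times n$ matrix with $\det B>0$. Let $\lambda\in\mathbb R^n$ satisfy $\sum_j\lambda_j=0$ and $\sum_j|\lambda_j|=1/n$, and let $\lambda_k$ be its largest entry. Obtain $B'$ from $B$ by multiplying column $j$ by $1-\lambda_j$ for every $j$, and then adding $B\lambda$ to column $k$. Then

$$B'\mathbf 1=B\mathbf 1\qquad\text{and}\qquad\det B'\ge\Bigl(1+\frac1{4n^2}+\frac1{4n^3}\Bigr)\det B.$$

*Proof.* Let $b_1,\dots,b_n$ be the columns of $B$. The multiplications subtract $B\lambda$ from the sum of the columns, and the addition restores it.

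Column $k$ of $B'$ is $b_k+\sum_{j\ne k}\lambda_jb_j$, so $\det B'=\det B\cdot\prod_{j\ne k}(1-\lambda_j)$. Put $h=1/(2n)$. The negative entries of $\lambda$ sum to $-h$ and the positive entries sum to $h$. In particular, $\lambda_k\ge h/n=2h^2$. Grouping the factors by the sign of $\lambda_j$ gives

$$\prod_{j\ne k}(1-\lambda_j)\ge(1+h)\bigl(1-(h-\lambda_k)\bigr)\ge(1+h)(1-h+2h^2)=1+h^2+2h^3.\qquad\square$$

Let $1/\varepsilon$ be a positive integer, and set

$$M=2+2\mu/\varepsilon,\qquad K=n!\,M^n,\qquad\eta=\frac1{4n^5K}.$$

Algorithm 1 maintains weightings $q_1,\dots,q_n$ and a matrix $B$ with columns $b_1,\dots,b_n$. Line 8 serves only to keep the numbers short. Without it, $\sigma$ would always equal $1$.

---

**Algorithm 1:** Building a lottery

1. Set $B\leftarrow I$, $\sigma\leftarrow1$, and $q_j\leftarrow0$ for all $j$.
2. **Repeat** the round consisting of Lines 3–8.
3. Solve $w^\top b_j=\sigma/n$ $(j=1,\dots,n)$. Query $w$, and let $\mathbf X$ be the answer.
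4. Set $a\leftarrow(w^\top u(\mathbf X))\mathbf 1-u(\mathbf X)$. **If** $a=0$, **return** $\mathbf X$.
5. Set $\theta\leftarrow1/(n\|B^{-1}a\|_1)$ and $\lambda\leftarrow\theta B^{-1}a$. Choose $k$ maximizing $\lambda_k$.
6. Multiply $b_j$ and $q_j$ by $1-\lambda_j$ for every $j$. Then add $\theta a$ to $b_k$ and $\theta$ to $q_k(\mathbf X)$.
7. Set $q\leftarrow q_1+\dots+q_n$. **If** $|q|\ge2/\varepsilon$, **return** $q/|q|$.
8. Set $\sigma\leftarrow\sigma+n\eta$. Round each entry of $B$ up to a multiple of $\eta$, and then increase $b_1$ so that $B\mathbf 1=\sigma\mathbf 1$.

---

**Theorem 1.** Suppose that all answers satisfy (1). Then Algorithm 1 returns a lottery of value at least $\beta-\varepsilon$ within $O(n^3\log(2n\mu/\varepsilon))$ rounds. Apart from obtaining the answer and its utility vector, each round takes time polynomial in $n$, $\log\mu$, and $\log(1/\varepsilon)$.

*Proof.* Let $T=4n^2\lceil\log_2(K+1)\rceil$. Since $T\le4n^2K$, we have $\sigma\le1+Tn\eta\le2$ during the first $T$ rounds. We claim that after $r\le T$ complete rounds,

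$$B\mathbf 1=\sigma\mathbf 1,\qquad q_j\ge0,\qquad b_j\ge\mathrm{sh}(q_j)\quad(j=1,\dots,n), \tag{2}$$

$$\Bigl(1+\frac1{4n^2}\Bigr)^r\le\det B\le K. \tag{3}$$

Both statements hold for $r=0$. Suppose that they hold at the start of one of the first $T$ rounds. Then $B$ is invertible, and summing the equations in Line 3 gives $w^\top\mathbf 1=1$. Thus $w$ is a query and $w^\top a=0$. If $a=0$, every agent has utility $w^\top u(\mathbf X)\ge\beta$ under $\mathbf X$, so the output is correct. Otherwise,

$$0=\theta\,w^\top a=w^\top B\lambda=\frac\sigma n\sum_j\lambda_j,$$

so Line 6 is the step of Lemma 2.

*The invariant (2).* Line 6 preserves $B\mathbf 1$ by Lemma 2. It preserves the inequalities because $1-\lambda_j>0$, $\theta>0$, and $a\ge\beta\mathbf 1-u(\mathbf X)$ by (1). Summing over $j$ gives $\mathrm{sh}(q)\le\sigma\mathbf 1\le2\cdot\mathbf 1$, so an output at Line 7 is correct. In Line 8, rounding raises each row sum by at most $n\eta$, so the adjustment of $b_1$ is indeed nonnegative. Hence Line 8 preserves (2), and it raises each entry by at most $n\eta$.

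*The invariant (3).* If Line 8 is reached, then $|q|<2/\varepsilon$. Both before and after that line, (2) shows that every entry of $b_j$ is at least $-\mu|q_j|$. Since the row sums are at most $2$, every entry is also at most $2+\mu|q|$. All entries therefore lie in $[-M,M]$, and $\det B\le n!\,M^n=K$.

Line 8 changes each of the $n!$ terms of the determinant by at most $nM^{n-1}\cdot n\eta$. The total change is at most $n^2K\eta=1/(4n^3)$. The round began with $\det B\ge1$, so the term $1/(4n^3)$ in Lemma 2 covers this loss. This proves the claim.

*Running time.* Since $(1+1/(4n^2))^{4n^2}\ge2$, statement (3) is impossible for $r=T$. So the algorithm stops within $T=O(n^3\log(2n\mu/\varepsilon))$ rounds.

At the start of each round, the entries of $B$ are multiples of $\eta$ in $[-M,M]$. By Cramer's rule, the bit lengths of $w$, $a$, $\theta$, and $\lambda$ have a polynomial bound that does not depend on the round. Each $q_j(\mathbf X)$ is a sum of at most $T$ products, each consisting of one $\theta$ and at most $T$ factors $1-\lambda_j$. It therefore has polynomial bit length too. $\square$

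## Removing the Additive Error

Put $D=(n+1)!\,\mu^{n+1}$. Two distinct fractions with denominators at most $D$ differ by at least $1/D^2$. The usual proof of Carathéodory's theorem makes the value of a lottery such a fraction.

**Lemma 3.** Given a rational lottery $p$, we can find in polynomial time a lottery $p'$ on at most $n+1$ allocations such that $\mathrm{ESW}(p')\ge\mathrm{ESW}(p)$ and $\mathrm{ESW}(p')$ has denominator at most $D$.

*Proof.* Let $S$ be the support of $p$, and consider the nonnegative solutions $(p',y,s)$ of

$$\sum_{\mathbf X\in S}p'(\mathbf X)\,u(\mathbf X)=y\mathbf 1+s,\qquad\sum_{\mathbf X\in S}p'(\mathbf X)=1.$$

All their coordinates are at most $\mu$. Start from the solution with $p'=p$ and $y=\mathrm{ESW}(p)$.

While the columns of the positive variables are linearly dependent, compute an integer dependence $g\ne0$ among them. Choose its sign so that its $y$-coordinate is nonnegative. Move along $g$ until a positive variable becomes zero, which must happen by boundedness. There are at most $|S|+n+1$ moves. Each multiplies a common denominator of the variables by the absolute value of one entry of $g$, so bit lengths stay polynomial.

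At the end, the positive variables solve a nonsingular integer system of order at most $n+1$ with coefficients in $[-\mu,\mu]$. By Cramer's rule, they have a common denominator at most $D$. Finally, $\mathrm{ESW}(p')=y+\min_is_i$, and $y$ has never decreased. $\square$

This already completes the proof when $\alpha$ is a known fraction, say with denominator $c$. The argument of Lemma 3, applied to an optimal lottery, shows that OPT has denominator at most $D$. Any fraction below $\alpha\cdot\mathrm{OPT}$ with denominator at most $D$ is therefore below it by at least $1/(cD^2)$. So it suffices to run Algorithm 1 with $\varepsilon=1/(2cD^2)$ and apply Lemma 3.

For arbitrary $\alpha$, we show that answers which beat a fraction $t$ can be made to beat it by a definite margin. Put

$$R=nD\mu,\qquad\delta=\frac1{nD(1+R^n)^n}.$$

**Lemma 4.** Given a query $w$ and a fraction $t\in[0,\mu]$ with denominator $m\le D$, we can, in polynomial time and with at most $n$ calls to APP, either find an allocation $\mathbf X$ with $w^\top u(\mathbf X)\ge t+\delta$ or conclude correctly that $t\ge\alpha\cdot\mathrm{OPT}$.

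*Proof.* Let $x_0=w$. For $k=1,2,\dots$, as long as $x_{k-1}^\top\mathbf 1>0$, apply Lemma 1 to $x_{k-1}$ to obtain $\mathbf X^k$, and put

$$a_k=m\bigl(u(\mathbf X^k)-t\mathbf 1\bigr).$$

This is an integer vector of Euclidean norm at most $R$. If $x_{k-1}^\top a_k\le0$, then Lemma 1 gives $t\ge\alpha\cdot\mathrm{OPT}$, and we stop. Otherwise, let $x_k$ be the orthogonal projection of $w$ onto $\{a_1,\dots,a_k\}^\perp$. Gaussian elimination computes it from $w,a_1,\dots,a_k$ in polynomial time.

Suppose that we never conclude $t\ge\alpha\cdot\mathrm{OPT}$. Then $x_{k-1}$ is orthogonal to $a_1,\dots,a_{k-1}$ but not to $a_k$, so the vectors $a_k$ are linearly independent. The process thus ends at some $\ell\le n$ with $x_\ell^\top\mathbf 1\le0$. We return an allocation $\mathbf X=\mathbf X^k$ attaining $\gamma=\max_kw^\top a_k$. Note that $\gamma\ge x_0^\top a_1>0$.

Let $c_k$ be the component of $a_k$ orthogonal to $a_1,\dots,a_{k-1}$. The product $\|c_1\|^2\cdots\|c_k\|^2$ is the Gram determinant of $a_1,\dots,a_k$, which is a positive integer. Since every $\|c_j\|\le R$, we get $\|c_k\|\ge R^{1-n}$. Writing $d_k=\|w-x_k\|$, we have

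$$d_k-d_{k-1}\le\|x_{k-1}-x_k\|=\frac{x_{k-1}^\top a_k}{\|c_k\|}\le R^{n-1}(\gamma+Rd_{k-1}).$$

Hence $\gamma+d_k\le(1+R^n)(\gamma+d_{k-1})$. As $d_0=0$, this gives $d_\ell\le(1+R^n)^n\gamma$. On the other hand, $(w-x_\ell)^\top\mathbf 1\ge1$ implies $d_\ell\ge1/n$. Therefore $w^\top u(\mathbf X)-t=\gamma/m\ge\delta$. $\square$

We can now prove the theorem of Kawase and Sumita.

**Theorem 2.** Let $\mathcal U$ be closed under positive scaling, and let $\alpha\in(0,1]$ be real. If $\mathcal U$-MaxUSW has a polynomial-time $\alpha$-approximation algorithm APP, then $\mathcal U$-MaxESW has an $\alpha$-approximation algorithm whose running time is polynomial in $n$, $\log\mu$, and the time to evaluate a utility.

*Proof.* Run Algorithm 1 with $\varepsilon=1/D^2$, answering queries by Lemma 1, and apply Lemma 3. This gives a lottery $p$ whose value $t$ has denominator at most $D$ and satisfies

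$$t\ge\alpha\cdot\mathrm{OPT}-1/D^2.$$

Run Algorithm 1 again with $\varepsilon=\delta/2$, answering queries by Lemma 4 with this $t$. If Lemma 4 ever concludes that $t\ge\alpha\cdot\mathrm{OPT}$, stop and output $p$. Otherwise, all answers satisfy (1) with $\beta=t+\delta$. Theorem 1 and Lemma 3 then give a lottery whose value $t'$ exceeds $t$ and has denominator at most $D$. We output this lottery, since

$$t'\ge t+1/D^2\ge\alpha\cdot\mathrm{OPT}.$$

Both $\log D$ and $\log(1/\delta)$ are polynomial in $n$ and $\log\mu$. The bounds of Theorem 1 were proved round by round, so they also apply if the second run is stopped early. Thus APP is called polynomially often, with weights of polynomial bit length, and all other work takes polynomial time. $\square$

For example, MaxUSW can be solved exactly in polynomial time for gross-substitutes utilities (Bertelsen 2005). Taking $\alpha=1$ recovers the following result of Kawase and Sumita.

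**Corollary 1.** MaxESW with integer-valued gross-substitutes utilities can be solved exactly in polynomial time.

## Conclusion

We proved the reduction from MaxESW to MaxUSW, for utility classes closed under positive scaling, without appealing to any theorem or algorithm of linear programming. Convergence comes from the inequality $(1+h)(1-h+2h^2)>1+h^2$, and exactness comes from the integrality of the utilities. We made no attempt to optimize the degree of the polynomial running time.
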